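# Dense Singularities of the Value Function in Infinite Horizon Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value function $V$ of the discounted infinite horizon problem for a Tonelli Lagrangian on a closed manifold of dimension $n$. When the horizon is finite and the data are smooth, the value function is smooth on an open dense set. We prove that this fails for the infinite horizon, and that perturbing the data does not restore it. On every closed connected manifold with $n\ge3$, and for every positive discount rate, there is a nonempty $C^2$-open set of Lagrangians for which the initial states with several optimal trajectories have infinite $(n-1)$-dimensional measure in every nonempty open set. For these problems $V$ is nowhere $C^1$, and no optimal feedback is continuous on any open set. In the opposite direction, for smooth data, $V$ is $C^2$ on an open dense set whenever the optimal trajectories converge to equilibria or periodic orbits. We show that this is the generic situation on the two-dimensional sphere.

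**Keywords.** Infinite horizon problem, value function, Hamilton–Jacobi equation, Skiba point, optimal synthesis, hyperbolic attractor.

## 1. Introduction

Models of optimal growth lead to discounted problems of the form

$$V(x)=\inf\Big\{\int_0^\infty e^{-\lambda t}L(\gamma(t),\gamma'(t))\,dt\ :\ \gamma(0)=x\Big\},\qquad \lambda>0. \tag{1.1}$$

A basic instance is the control problem

$$\text{minimize }\int_0^\infty e^{-\lambda t}\Big(\tfrac12|u(t)|^2+\varphi(\gamma(t))\Big)dt,\qquad \gamma'=X(\gamma)+u. \tag{1.2}$$

Cannarsa and Frankowska [6] showed, in a much more general framework, how the regularity of $V$ determines the form of the maximum principle. If the discount rate dominates the growth of the dynamics, then $V$ is Lipschitz, the maximum principle is normal, and the costate is a generalized gradient of $V$ that vanishes at infinity. For strictly convex Hamiltonians, distinct limiting subgradients give distinct optimal solutions [6, Corollary 5.7].

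To pass from these conditions to an optimal feedback, one needs to know where $V$ is differentiable. We examine this question in the most regular setting: the state space is a closed manifold $M$ of dimension $n$, and $L$ is a Tonelli Lagrangian. Then $V$ is the semiconcave viscosity solution of

$$\lambda V+H(x,-DV)=0 .$$

The set $\Sigma$ where $V$ is not differentiable consists exactly of the initial states with more than one optimal trajectory. In economics these are called Skiba points, after [25]. Let us recall what is known about such sets.

1. Semiconcavity implies that $\Sigma$ is countably $(n-1)$-rectifiable, see [8] and the survey [4]. This gives no information on its closure.

2. For finite horizon problems with smooth data, the closure of the singular set has measure zero and the value function is smooth outside it [13, 7]. One proximal subgradient at a point already implies smoothness near that point [5]. For exit time problems with smooth data, the singular set has finite $(n-1)$-dimensional measure [15, 16].

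3. For the eikonal equation, the closure of the singular set may have positive measure [18] and even interior points [23]. These examples rely on a boundary that is not $C^2$.

4. For discounted problems, propagation of singularities is studied in [9], and conditions for a globally smooth synthesis are given in [1]. Complicated dynamics can be optimal [2]. Indeed, following Mañé [17], take $\varphi=0$ in (1.2): every orbit of $X$ is then optimal. In this case, however, $V=0$.

Problem (1.1) has neither a boundary nor a terminal cost that could introduce irregularity. One may therefore expect $V$ to be smooth on an open dense set, at least for generic or analytic data. This is the least that a regular synthesis in the sense of [3] requires.

We show that the expectation is false. Our main result (Theorem 5.3 and Corollary 5.4) is the following.

*If $M$ is connected, $n\ge3$ and $\lambda>0$, there is a nonempty set of Tonelli Lagrangians, open in the $C^2$ topology, for which*

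$$\mathcal H^{n-1}(\Sigma\cap B)=+\infty\quad\text{for every nonempty open } B\subset M. \tag{1.3}$$

This open set contains problems of the form (1.2) in which $\lambda$ exceeds the Lipschitz constant of $X$ by any prescribed factor. On the torus, $X$ and $\varphi$ can be taken to be trigonometric polynomials. So the results in item 2 have no infinite horizon counterpart, even for generic data with a dominating discount. We know of no earlier example of a dense singular set for a smooth Tonelli problem on a closed manifold.

Some recurrence is necessary for (1.3). For smooth data, if the optimal trajectories converge to equilibria or periodic orbits, then $V$ is $C^2$ on an open dense set (Theorem 6.1). This holds always on the circle and generically on $S^2$ (Corollary 6.2 and Theorem 6.3). Consequently, *the value function of a generic problem on the sphere $S^n$ is $C^1$ on an open dense set if and only if $n\le2$.* We do not settle the case of other surfaces.

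The proof of (1.3) starts from a drift $X$ having a hyperbolic attractor with one unstable direction. We add to the cost a low ridge along the local stable manifold of a periodic orbit. Optimal trajectories keep away from the crest of the ridge, and elsewhere the problem is a $C^2$-small perturbation of the one with $\varphi=0$. We deduce that a *connected* family of optimal trajectories is stretched just as it would be by $X$, so it must eventually cross the crest. A suitable segment of initial states without Skiba points would generate such a family, which is impossible.

Section 2 collects facts from hyperbolic dynamics, and Section 3 the properties of $V$ that we need. In Section 4 we construct the ridge. Section 5 proves the main result and Section 6 the regularity theorems. Two standard arguments are placed in the Appendix.

## 2. Some Elements of Hyperbolic Dynamics

Throughout, $M$ is a closed connected smooth Riemannian manifold of dimension $n$, isometrically embedded in some $\mathbb R^m$. We identify $T^*M$ with $TM\subset\mathbb R^m\times\mathbb R^m$ and denote by $\pi$ the projection onto $M$. Distances and diameters are Euclidean, and $\mathcal H^{n-1}$ is the Hausdorff measure.

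The flow of a smooth vector field $X$ is denoted by $X^t$, and $Xf$ is the derivative of a function $f$ along $X$. A *closed orbit* is an equilibrium or a periodic orbit. A point $x$ is *chain recurrent* if for every $\varepsilon>0$ there are $l\geq1$, points $x_0=x,x_1,\dots,x_l=x$ and times $t_i\ge1$ with $|X^{t_i}(x_i)-x_{i+1}|<\varepsilon$.

*Assumption* **(H1)**. The field $X$ has a compact invariant set $K$ without equilibria such that:

i) $K$ contains a dense orbit, and $K=\bigcap_{t\ge0}X^t(U_0)$ for an open set $U_0$ with $X^t(\overline{U_0})\subset U_0$ for all $t>0$;

ii) there is a continuous invariant splitting $T_KM=E^s\oplus\mathbb RX\oplus E^u$, where $E^s$ is uniformly contracted, $E^u$ is uniformly expanded, and $\dim E^u=1$.

We write $E^{cs}=E^s\oplus\mathbb RX$. The *basin* of $K$ is the set of points whose orbits enter $U_0$. For global statements we also need the following.

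*Assumption* **(H2)**. The chain recurrent set of $X$ is the union of $K$ and finitely many hyperbolic closed orbits, none of which is attracting.

For example, the geodesic flow of a closed surface of negative curvature satisfies both assumptions, with $K=M$ the unit tangent bundle. The next facts are classical, see [12].

**Proposition 2.1.** *Assume (H1).*

*i) There is $r_K>0$ with the following property. For $z\in K$, the points $x$ such that $|X^{-t}(x)-X^{-t}(z)|$ is at most $r_K$ for $t\ge0$ and tends to zero lie on an embedded $C^1$ arc $W^u_{loc}(z)\subset K$ tangent to $E^u$.*

*ii) The stable manifold $W^s(\Gamma)$ of a periodic orbit $\Gamma\subset K$ is a smooth immersed hypersurface, tangent to $E^{cs}$ at points of $K$. It meets the interior of every nondegenerate subarc of every $W^u_{loc}(z)$.*

*iii) Some periodic orbit $\Gamma\subset K$ has a positive unstable multiplier. Its local stable manifold is therefore two-sided.*

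For iii), take any periodic orbit in $K$ and a transverse homoclinic loop to it. A periodic orbit that follows the loop twice, with $i$ and $i+2$ turns around the first orbit in between, has a positive multiplier when $i$ is large.

**Proposition 2.2.** *If $n\ge3$, then $M$ carries a smooth vector field satisfying (H1) and (H2).*

The construction uses the Plykin attractor and is given in the Appendix.

## 3. Value Function of the Discounted Problem

A *Tonelli Lagrangian* is a $C^2$ function $L:TM\to\mathbb R$ that is superlinear in $v$ and has positive definite $L_{vv}$. Its Hamiltonian is $H(x,p)=\max_v(\langle p,v\rangle-L(x,v))$. Let $\mathcal L$ be the set of Tonelli Lagrangians, with the topology of $C^2$ convergence on compact sets. The map $L\mapsto H$ is a homeomorphism for this topology.

In terms of the current value costate $p=L_v(\gamma,\gamma')$, the maximum principle for (1.1) reads

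$$x'=H_p(x,p),\qquad p'=\lambda p-H_x(x,p). \tag{3.1}$$

Denote by $\Phi_t$ the local flow of (3.1), and set

$$\mathcal P=\{(\gamma(0),p(0)):\gamma\text{ optimal}\},\qquad M_1=\{\gamma(1):\gamma\text{ optimal}\}.$$

By dynamic programming, every optimal trajectory lies in $M_1$ for all $t\ge1$.

**Proposition 3.1.** *Let $L\in\mathcal L$ and $\lambda>0$.*

*i) $V$ is Lipschitz and semiconcave, and there is an optimal trajectory from every point. Optimal trajectories and their costates solve (3.1) and satisfy $\lambda V(\gamma)+H(\gamma,p)=0$.*

*ii) $V$ is differentiable at $x$ if and only if the optimal trajectory from $x$ is unique, and then $p(0)=-\nabla V(x)$. No optimal trajectory meets $\Sigma$ at a positive time.*

*iii) $\mathcal P$ and $M_1$ are compact, and $\nabla V$ is Lipschitz on $M_1$.*

*iv) $\mathcal P$ and $M_1$ depend upper semicontinuously on $L\in\mathcal L$.*

These properties are standard, see the Appendix. For $x\notin\Sigma$ we denote the optimal trajectory by

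$$\theta_t(x)=\pi\Phi_t(x,-\nabla V(x)).$$

Each $\theta_t$ is continuous on $M\setminus\Sigma$, because $\mathcal P$ is compact.

Problem (1.2) corresponds to

$$L(x,v)=\tfrac12|v-X(x)|^2+\varphi(x),\qquad H(x,p)=\langle p,X(x)\rangle+\tfrac12|p|^2-\varphi(x). \tag{3.2}$$

The optimal control is $u=p$, and in the coordinates of $\mathbb R^m$ system (3.1) becomes

$$x'=X(x)+p,\qquad p'=\lambda p+R(x,p)+\nabla\varphi(x). \tag{3.3}$$

Here $R(x,p)=-(\nabla X)^*p+\mathrm{II}_x(X+p,p)$, where $\mathrm{II}$ is the second fundamental form of $M$. Note that $R(x,0)=0$. We can thus fix $\Lambda\ge1$, depending only on $M$ and $X$, such that $X$ is $\Lambda$-Lipschitz and

$$|R(x,p)-R(\tilde x,\tilde p)|\le\Lambda|p-\tilde p|+\Lambda|p|\,|x-\tilde x|\qquad\text{for } |p|,|\tilde p|\le1. \tag{3.4}$$

The next lemma uses only an *upper* bound on the Hessian of $\varphi$.

**Lemma 3.2.** *Let $\lambda\ge\Lambda+1$ and let $L$ be given by (3.2), with $|\nabla\varphi|\le1$ and $\nabla^2\varphi\le I$. Then $|p|\le\|\nabla\varphi\|_\infty$ on $\mathcal P$. Moreover, there is $C_0>0$, depending only on $M$, $X$ and $\lambda$, such that*

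$$V(\exp_x(se))+V(\exp_x(-se))-2V(x)\ge-C_0s^2 \tag{3.5}$$

*for all $x\in M_1$, all unit vectors $e\in T_xM$ and all $s\in[0,1]$.*

*Proof.* Since $\mathrm{II}$ is normal to $M$, (3.3) gives $|p|'\ge(\lambda-\Lambda)|p|-\|\nabla\varphi\|_\infty$. Optimal costates are bounded, so the first claim follows.

Let $x=\gamma(1)$ with $\gamma$ optimal, and extend $e$ to a parallel field $e(t)$ along $\gamma$. Let $J(s)$ be the discounted cost on $[0,1]$ of the curve $t\mapsto\exp_{\gamma(t)}(st\,e(t))$. Since $|\gamma'|\le\|X\|_\infty+1$, the kinetic part of $J$ has a bounded second derivative on $[-1,1]$. The second derivative of the potential part is at most $1$, because for fixed $t$ the point moves along a geodesic of speed $t$. Thus $J''\le C$. By dynamic programming,

$$V(\gamma(0))\le J(s)+e^{-\lambda}V(\exp_x(se)),$$

with equality at $s=0$. Adding the inequalities for $s$ and $-s$ gives (3.5). □

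## 4. A Region Avoided by Optimal Trajectories

Assume (H1) and let $\Gamma$ be as in Proposition 2.1 iii). Choose an open neighborhood $N$ of $\Gamma$ and $y\in C^\infty(N)$, with $\nabla y\ne0$, such that $S=\{y=0\}$ is a forward invariant local stable manifold of $\Gamma$. Since $X$ is tangent to $S$, we have $Xy=\chi y$ for some $\chi\in C^\infty(N)$. We take $N$ so small that $\chi$ is bounded and, if (H2) holds, $\overline N$ misses the closed orbits outside $K$.

We also fix:

- $\rho\in C_c^\infty(N)$, with $0\le\rho\le1$ and $\rho=1$ near $\Gamma$;
- a compact neighborhood $N'\subset N$ of $\operatorname{supp}\rho$, and $0<r<\operatorname{dist}(\operatorname{supp}\rho,M\setminus N')$;
- a compact forward invariant set $Z\subset S$ containing a neighborhood of $S\cap N'$ in $S$;
- a smooth convex function $\mu:\mathbb R\to\mathbb R$ with $\mu(s)=|s|$ for $|s|\ge1$.

Set $\lambda_0=\sup|\chi|+3\Lambda+4$ and fix $\lambda\ge\lambda_0$. For $\kappa,a\in(0,1]$ define

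$$\varphi_a=-\kappa a^2\rho\,\mu\Big(\frac{y}{\kappa a}\Big),\qquad O_a=\{x\in N':|y(x)|\le\kappa a\}.$$

Let $L_a,H_a$ be given by (3.2) with $\varphi=\varphi_a$. The function $\varphi_a$ is a smoothing of the ridge $-a\rho|y|$. More precisely,

$$-a\rho|y|-\kappa a^2\le\varphi_a\le-a\rho|y|,\qquad \varphi_a=-a\rho|y|\ \text{ outside } O_a. \tag{4.1}$$

Since $|\mu'|\le1$ and $\mu''\ge0$, we have

$$\|\varphi_a\|_{C^1}\le Ca,\qquad -\frac C\kappa I\le\nabla^2\varphi_a\le Ca\,I. \tag{4.2}$$

From now on, $C$ and the constants in $O(\cdot)$ are independent of $a$.

**Proposition 4.1.** *There is $\kappa\in(0,1]$ such that, for all small $a$, the problem with Lagrangian $L_a$ satisfies $M_1\cap O_a=\varnothing$.*

*Proof.* We approximate $V$ near $Z$ by a function with a concave corner, accurately enough to contradict (3.5).

*Step 1: approximate solutions.* For $z\in S$ put

$$g(z)=\int_0^\infty e^{-\lambda t+\int_0^t\chi(X^s(z))ds}\rho(X^t(z))\,dt,\qquad c(z)=\frac12\int_0^\infty e^{-\lambda t}\big(g^2|\nabla y|^2\big)(X^t(z))\,dt .$$

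Orbits in $S$ converge to $\Gamma$, uniformly on compact sets, so $g>0$. The first two derivatives of $X^t$ are $O(e^{2\Lambda t})$. Since $\lambda\ge\lambda_0$, we may differentiate twice under the integral signs. Hence $g,c\in C^2(S)$ and

$$\lambda g-Xg-\chi g=\rho,\qquad \lambda c-Xc=\tfrac12g^2|\nabla y|^2\qquad\text{on }S. \tag{4.3}$$

Extend $g$ and $c$ from a neighborhood of $Z$ in $S$ to $C^2$ functions on $M$, with $g>0$. Extend $y$ smoothly to $M$ from a neighborhood of $Z\cup N'$. For $\sigma=\pm1$ define

$$W_\sigma=-\sigma a\,gy-a^2c,\qquad \psi_\sigma=-\sigma a\rho y,$$

$$e_\sigma=\lambda W_\sigma-XW_\sigma+\tfrac12|\nabla W_\sigma|^2-\psi_\sigma .$$

Near $Z$ we have

$$e_\sigma=-\sigma a\,y\,(\lambda g-Xg-\chi g-\rho)+a^2\big(\tfrac12|\nabla(gy)|^2-\lambda c+Xc\big)+O(a^3).$$

The function $y$ and both expressions in parentheses are Lipschitz, and by (4.3) they vanish on $Z$. Away from $Z$ we have $e_\sigma=O(a)$. Writing $d=\operatorname{dist}(\cdot,Z)$, we obtain

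$$|e_\sigma|\le Ca\,(d+a)^2\quad\text{on }M. \tag{4.4}$$

*Step 2: comparison with $V$.* Let $W=\min(W_1,W_{-1})=-a|gy|-a^2c$. We claim that

$$W(x)-\kappa a^2-Ca^3\le V(x)\le W(x)+Ca^3\qquad\text{whenever } d(x)=O(a). \tag{4.5}$$

Consider a trajectory $\gamma'=X(\gamma)+u$ from such a point, with $|u|\le Ca$. Since $Z$ is forward invariant, Gronwall's lemma gives $d(\gamma(t))\le Cae^{\Lambda t}$. By (4.4) and $\lambda>2\Lambda$,

$$\int_0^\infty e^{-\lambda t}\max_\sigma|e_\sigma(\gamma(t))|\,dt\le Ca^3. \tag{4.6}$$

Along $\gamma$ we also have the identity

$$-\frac d{dt}\big(e^{-\lambda t}W_\sigma\big)=e^{-\lambda t}\Big(\tfrac12|u|^2+\psi_\sigma+e_\sigma-\tfrac12|u+\nabla W_\sigma|^2\Big). \tag{4.7}$$

First use the feedback $u=-\nabla W_\sigma$. Since $\varphi_a\le\psi_\sigma$, integrating (4.7) gives $V(x)\le W_\sigma(x)+Ca^3$ for both signs.

Next let $\gamma$ be optimal, so that $|u|\le Ca$ by Lemma 3.2. For a.e. $t$, the derivative of $W(\gamma(t))$ equals that of $W_\sigma(\gamma(t))$, where $\sigma$ attains the minimum at $\gamma(t)$. For this sign, $\psi_\sigma=-a\rho|y|\le\varphi_a+\kappa a^2$ at $\gamma(t)$. Integrating (4.7) and using (4.6), we get $W(x)\le V(x)+\kappa a^2+Ca^3$. This proves (4.5).

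*Step 3: choice of $\kappa$.* Let $b=\min_Zg|\nabla y|>0$ and $\tau=b/C_0$. Neither number depends on $\kappa$. Suppose that $x\in M_1\cap O_a$, and set

$$x^\pm=\exp_x\big(\pm\tau a\,\nabla y(x)/|\nabla y(x)|\big).$$

These three points are at distance $O(a)$ from $Z$. Moreover,

$$|gy|(x^+)+|gy|(x^-)\ge(gy)(x^+)-(gy)(x^-)\ge2b\tau a-Ca^2,\qquad |gy|(x)\le\kappa a\|g\|_\infty .$$

Combining these bounds with (3.5) and (4.5), we find

$$-C_0\tau^2a^2\le V(x^+)+V(x^-)-2V(x)\le\big(-2b\tau+2\kappa(\|g\|_\infty+1)\big)a^2+Ca^3 .$$

Thus $b^2/C_0\le2\kappa(\|g\|_\infty+1)+Ca$. If we choose $\kappa\le b^2/(4C_0(\|g\|_\infty+1))$, this is impossible for small $a$. □

## 5. Density of Singularities

We keep the data of Section 4, with $\kappa$ given by Proposition 4.1. Fix $C_1$ such that $\|\nabla\varphi_a\|_\infty<C_1a$. We call $L\in\mathcal L$ *$a$-admissible* if

$$\|H-H_a\|_{C^2(\{|p|\le1\})}<a,\qquad |p|<C_1a\ \text{ on }\mathcal P,\qquad M_1\cap O_a=\varnothing. \tag{5.1}$$

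By Lemma 3.2 and Propositions 4.1 and 3.1 iv), for small $a$ *the $a$-admissible Lagrangians form a neighborhood of $L_a$ in $\mathcal L$*. Their optimal trajectories satisfy

$$\gamma'=X(\gamma)+O(a). \tag{5.2}$$

All estimates below are uniform over $a$-admissible Lagrangians.

The first lemma says that the costate is nearly constant on connected sets, at every scale.

**Lemma 5.1.** *Let $a$ be small and let $L$ be $a$-admissible. For every compact connected set $Y\subset M_1$,*

$$\operatorname{diam}\nabla V(Y)\le\sqrt a\,\operatorname{diam}Y. \tag{5.3}$$

*If in addition $\operatorname{diam}Y\le r$, then the optimal velocity $F(x)=H_p(x,-\nabla V(x))$ satisfies*

$$\operatorname{diam}\,(F-X)(Y)\le C\sqrt a\,\operatorname{diam}Y. \tag{5.4}$$

*Proof.* Suppose first that $\operatorname{diam}Y\le r$. If $Y$ meets $\operatorname{supp}\rho$, then $Y\subset N'\setminus O_a$, and by connectedness $y$ has constant sign on $Y$. So in all cases there is one sign $\sigma$ such that $\varphi_a=\psi_\sigma$ near $Y$.

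Both $\psi_\sigma$ and $H-H_a$ have $C^2$ norm $O(a)$ on $\{|p|\le1\}$. Hence, at all points of $\mathcal P$ over $Y$, system (3.1) has the form

$$x'=X(x)+p+E_1(x,p),\qquad p'=\lambda p+R(x,p)+E_2(x,p), \tag{5.5}$$

where $E_1,E_2$ have Lipschitz constants $O(a)$. In particular, (5.4) follows from (5.3).

Now let $Y$ have any diameter. The sets $Y_t=\theta_t(Y)\subset M_1$ are compact and connected. The functions

$$D(t)=\operatorname{diam}Y_t,\qquad q(t)=\operatorname{diam}\nabla V(Y_t)$$

are Lipschitz, and $q\le2C_1a$. At any time when $q>\sqrt aD$, we have $0<D<2C_1\sqrt a\le r$, so (5.5) holds over $Y_t$. Apply it, together with (3.4), to pairs of points realizing the two diameters. For almost every such time,

$$D'\le(\Lambda+1)D+2q,\qquad q'\ge(\lambda-\Lambda-1)q-CaD .$$

Since $\lambda\ge2\Lambda+4$ and $a$ is small, it follows that

$$(q-\sqrt aD)'\ge(\Lambda+2)(q-\sqrt aD).$$

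If (5.3) failed, $q-\sqrt aD$ would remain positive and tend to infinity. This contradicts the bound on $q$. □

In what follows, $Q$ is a fixed compact subset of the basin of $K$. If (H2) holds, we also allow $Q=M$.

**Lemma 5.2.** *For every $\eta>0$ there is an open neighborhood $U$ of $K$ such that, for all small $a$ and all $a$-admissible $L$:*

*i) an optimal trajectory that meets $U$ stays within distance $\eta$ of $K$ from then on;*

*ii) for a.e. $x\in Q$ there is $t_0\ge1$ with $\theta_{t_0}(x)\in U$.*

*Proof.* Take $U=X^t(U_0)$, with $t$ so large that $U$ lies within distance $\eta/2$ of $K$. Since $X^1(\overline U)\subset U$, statement i) follows from (5.2). If $Q$ lies in the basin, then $X^{t_0}(Q)\subset U$ for some $t_0\ge1$, and (5.2) also gives ii).

Assume now (H2) and $Q=M$. Let $a_j\to0$, and let $w_j$ be an $\omega$-limit point of a curve satisfying (5.2) with $a=a_j$. This curve returns arbitrarily close to $w_j$ infinitely often, so every accumulation point of $(w_j)$ is chain recurrent for $X$. Thus, for small $a$, the $\omega$-limit set of an optimal trajectory lies in any prescribed neighborhood of the chain recurrent set. It is also connected. Hence the trajectory either enters $U$ at some time $t_0\ge1$, or eventually remains close to one of the closed orbits $\Gamma'$ outside $K$.

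The set $\Gamma'\times\{0\}$ is a closed orbit of (3.3) with $\varphi=0$. The linearization along it is block triangular, and the $p$ block expands at rate at least $\lambda-\Lambda$. This orbit is therefore hyperbolic. Its stable manifold has the same dimension as that of $\Gamma'$, which is at most $n-1$.

Near this orbit, (3.1) is a perturbation of that system of size $O(a)$ in $C^1$. By the stable manifold theorem [24], all solutions that eventually remain in a fixed small neighborhood of the orbit lie on the stable manifold of its continuation. This is an immersed $C^1$ manifold of dimension at most $n-1$, and its projection to $M$ has measure zero. □

**Theorem 5.3.** *Assume (H1), let $\lambda\ge\lambda_0$, and let $\varphi_a$ be the potentials of Section 4. Let $Q$ be a compact subset of the basin of $K$, or let $Q=M$ if (H2) holds. For every sufficiently small $a$, the Lagrangian $L_a=\frac12|v-X|^2+\varphi_a$ has a neighborhood in $\mathcal L$ on which*

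$$\mathcal H^{n-1}(\Sigma\cap B)=+\infty\quad\text{for every nonempty open set } B\subset Q .$$

*Proof.* We prove the conclusion for all $a$-admissible Lagrangians.

For $z\in K$, let $\Pi_z$ be the orthogonal projection of $\mathbb R^m$ onto $T_zM$. Let $P_z$ be $\Pi_z$ followed by the projection onto $E^u_z$ along $E_z^{cs}$. Put $A=\sup_{t\ge0}\|DX^t|_{E^{cs}}\|\in[1,\infty)$, and fix $T>0$ such that $DX^T$ expands $E^u$ by a factor at least $A+2$.

Let $\eta$ and $a$ be small. Suppose that $L$ is $a$-admissible and that $\mathcal H^{n-1}(\Sigma\cap B)<\infty$ for some nonempty open $B\subset Q$.

*Step 1: a small connected subset of $M_1$ in the unstable direction.* Almost every $x\in B\setminus\Sigma$ has the following three properties:

- the restriction of $\nabla V$ to $M\setminus\Sigma$ is differentiable at $x$, by the Alexandrov theorem [22, Theorem 13.51];
- the measure $\mathcal H^{n-1}$ of the part of $\Sigma$ within distance $s$ of $x$ is $o(s^{n-1})$, by the density theorem for sets of finite measure [11, Section 2.3];
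- $\theta_{t_0}(x)\in U$ for some $t_0\ge1$, by Lemma 5.2.

Fix such a point. The map $\theta_{t_0}$ is differentiable at $x$ relative to $M\setminus\Sigma$. Its differential is invertible, because its inverse $w\mapsto\pi\Phi_{-t_0}(w,-\nabla V(w))$ is locally Lipschitz by Proposition 3.1 iii).

Choose $z_0\in K$ within distance $\eta$ of $\theta_{t_0}(x)$. Since $\eta$ is small, there is $e\in T_xM$ whose image $e'=D\theta_{t_0}(x)e$ satisfies $|(I-P_{z_0})e'|<|P_{z_0}e'|$.

Work in a chart at $x$, and project along $e$ the part of $\Sigma$ lying in the ball of radius $2s$ about $x$. The projection has measure $o(s^{n-1})$. So for all small $s$ this ball contains a closed segment of length $s$, parallel to $e$ and disjoint from $\Sigma$.

Let $Y_0$ be the image of this segment under $\theta_{t_0}$. For small $s$ it is a compact connected subset of $M_1\cap U$, of arbitrarily small positive diameter, and

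$$\operatorname{diam}\,(I-P_{z_0})Y_0\le\operatorname{diam}P_{z_0}Y_0. \tag{5.6}$$

*Step 2: growth to a fixed size.* Let $Y_i=\theta_{iT}(Y_0)$. These sets lie within distance $\eta$ of $K$. Choose $z_i\in K$ with $\operatorname{dist}(z_i,Y_i)\le2\eta$, keeping the point $z_0$ above. Set

$$D_i=\operatorname{diam}Y_i,\qquad \alpha_i=\operatorname{diam}P_{z_i}Y_i,\qquad \beta_i=\operatorname{diam}\,(I-P_{z_i})Y_i .$$

Let $0<r_1<re^{-(\Lambda+1)T}$ and suppose that $D_i\le r_1$. By (5.4) and Gronwall's lemma,

$$\operatorname{diam}\theta_t(Y_i)\le e^{(\Lambda+1)t}D_i\qquad\text{for }0\le t\le T. \tag{5.7}$$

Extend $X$ smoothly to $\mathbb R^m$. For $w,\tilde w\in Y_i$, put $\xi(t)=\theta_t(w)-\theta_t(\tilde w)$. By (5.2), (5.4) and (5.7),

$$\xi'=DX(X^t(z_i))\,\xi+O\big((\sqrt a+\eta+r_1)D_i\big)\qquad\text{on }[0,T].$$

Also $|\xi(0)-\Pi_{z_i}\xi(0)|\le C(\eta+r_1)D_i$. Therefore

$$\xi(T)=DX^T(z_i)\,\Pi_{z_i}\xi(0)+O\big((\sqrt a+\eta+r_1)D_i\big).$$

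The splitting is invariant, the map $z\mapsto P_z$ is uniformly continuous, and $|z_{i+1}-X^T(z_i)|\le C(a+\eta+r_1)$. All these constants are independent of $r_1$ and $\eta$. We may thus fix a small $r_1$ such that, for all small $\eta$ and $a$,

$$\alpha_{i+1}\ge(A+2)\alpha_i-\tfrac12D_i,\qquad \beta_{i+1}\le A\beta_i+\tfrac12D_i .$$

If $\beta_i\le\alpha_i$, then $D_i\le2\alpha_i$, and so

$$\alpha_{i+1}\ge(A+1)\alpha_i\ge2\alpha_i,\qquad \beta_{i+1}\le(A+1)\alpha_i\le\alpha_{i+1}.$$

By (5.6) and induction, there is a first index $l$ with $D_l>r_1$. By (5.7), we have $D_l\le Cr_1$, and $l$ is as large as we wish if $Y_0$ is small enough. Furthermore,

$$D_{l-i}\le2\alpha_{l-i}\le2^{1-i}\alpha_l\le C\,2^{-i}r_1\qquad\text{for }0\le i\le l. \tag{5.8}$$

*Step 3: passage to the limit.* Suppose that the conclusion fails for some $a_j$-admissible Lagrangians, with $a_j\to0$. Apply Steps 1 and 2 with numbers $\eta_j$ tending to zero slowly enough for Lemma 5.2, and with $l=l_j\ge j$. Denote the resulting set $Y_{l_j}$ by $Y^j$, and the optimal flow by $\theta^j_t$.

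A subsequence of $(Y^j)$ converges in the Hausdorff distance to a compact connected set $Y\subset K$ with $\operatorname{diam}Y\ge r_1$. For fixed $t$, (5.2) gives $\theta_t^j-X^t\to0$ uniformly. Hence (5.7) and (5.8) imply

$$\operatorname{diam}X^{-t}(Y)\le C\,2^{-t/T}r_1\qquad\text{for all }t\ge0,$$

with $C$ independent of $r_1$. We may assume that $r_1$ was chosen with $Cr_1\le r_K$. By Proposition 2.1 i), $Y$ is then a nondegenerate subarc of a local unstable manifold.

By Proposition 2.1 ii), an interior point of $Y$ belongs to $W^s(\Gamma)$. So for some large $t$, the embedded arc $X^t(Y)$ crosses $S$ transversally at a point in the interior of $N'$. A small disc $\Delta\subset S\cap N'$ about this point separates the two ends of the arc in every sufficiently thin neighborhood of the arc.

The connected sets $\theta_t^j(Y^j)$ converge to $X^t(Y)$, so they meet $\Delta$ for large $j$. But they are contained in the set $M_1$ of the $j$-th problem, while $\Delta\subset O_{a_j}$. This contradicts (5.1). □

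**Corollary 5.4.** *Let $n\ge3$ and $\lambda>0$. There is a nonempty open subset of $\mathcal L$, containing smooth Lagrangians of the form (3.2), on which (1.3) holds. For every Lagrangian in this set:*

*i) the initial states with at least two optimal trajectories are dense in $M$;*

*ii) $V$ is not $C^1$ on any nonempty open set;*

*iii) no selection of optimal initial velocities is continuous on a nonempty open set.*

*Proof.* By Proposition 2.2 and Theorem 5.3, such an open set exists for all large discount rates. For $\tau>0$, replacing $\lambda$ by $\tau\lambda$ and $L(x,v)$ by $\tau^2L(x,v/\tau)$ multiplies $V$ by $\tau$. This change is a homeomorphism of $\mathcal L$, and it turns $(X,\varphi)$ into $(\tau X,\tau^2\varphi)$. The first assertion follows for every $\lambda>0$, and i), ii) are immediate.

At a point of $\Sigma$, the gradient of the semiconcave function $V$ has at least two limit values. Since $H_p(x,\cdot)$ is injective, so does the optimal velocity on $M\setminus\Sigma$. This proves iii). □

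**Remark 5.5.** a) A semiconcave function has a proximal subgradient at almost every point. In Corollary 5.4, none of these points has a neighborhood on which $V$ is differentiable. Thus the passage from pointwise to local regularity proved in [5] for finite horizons fails here.

b) By (4.2), the potentials $\varphi_a$ are bounded in $C^2$ and tend to zero in $C^1$. They cannot be chosen small in $C^2$. Indeed, if $\|\varphi\|_{C^2}=O(a)$, then (5.5) holds on all of $\mathcal P$. The proof of Lemma 5.1 then applies to any two optimal trajectories and gives $|p-\tilde p|\le\sqrt a\,|x-\tilde x|$ on $\mathcal P$, so that $\Sigma=\varnothing$.

**Example 5.6.** Let $M$ be the flat torus of dimension $n\ge3$. By openness, $X$ and $\varphi$ in Corollary 5.4 can be taken to be trigonometric polynomials. Adding a constant makes $\varphi\ge0$. The ratio of $\lambda$ to the Lipschitz constant of $X$ can be arbitrarily large, and for small $a$ all optimal controls satisfy $|u|<1$.

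Regard (1.2) as a problem on $\mathbb R^n$ with the constraint $|u|\le1$. It satisfies the dominating discount assumptions of [6, Example 6.3]. Every optimal trajectory obeys the normal maximum principle, and its costate $e^{-\lambda t}p(t)$ tends to zero exponentially. Nevertheless, the Skiba points are dense in $\mathbb R^n$.

## 6. Regularity for Convergent Optimal Trajectories

In this section $L$ is a Tonelli Lagrangian of class $C^\infty$ and $\lambda>0$ is arbitrary. An optimal trajectory is called *convergent* if the $\omega$-limit set of the corresponding solution of (3.1) is a closed orbit. No hyperbolicity is required.

**Theorem 6.1.** *Let $\Omega\subset M$ be open. Suppose that a convergent optimal trajectory starts from every point of a residual subset of $\Omega$. Then, for every finite $k\ge2$, $V$ is $C^k$ on an open dense subset of $\Omega$.*

*Proof.* The flow $\Phi_t$ multiplies the symplectic form by $e^{\lambda t}$. Along a closed orbit $\Gamma$ of (3.1), the tangent vectors with subexponential forward growth therefore form an isotropic subspace, of dimension at most $n$.

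Apply the center-stable manifold theorem [24] to the time-one map if $\Gamma$ is an equilibrium, and to a Poincaré map if $\Gamma$ is periodic. We obtain a $C^k$ manifold, of dimension at most $n$ or $n-1$ respectively, which contains all points whose forward iterates stay near the fixed point. Saturate it by the flow. It follows that $\Gamma$ has an open neighborhood $\mathcal N_\Gamma$ with the following property: the points whose orbits eventually remain in $\mathcal N_\Gamma$ are covered by countably many sets $\iota(\mathbb D)$. Here $\mathbb D$ is the closed unit ball of $\mathbb R^n$, and $\iota$ is a $C^k$ map from a neighborhood of $\mathbb D$ to $T^*M$.

The space of closed orbits is separable in the Hausdorff distance. So countably many of the sets $\mathcal N_\Gamma$ suffice for every closed orbit to be contained in one of them. Hence countably many compact sets $\pi(\iota(\mathbb D)\cap\mathcal P)$ cover a residual subset of $\Omega$.

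Let $B\subset\Omega$ be a ball. By Baire's theorem, one of these compact sets contains a ball $B'\subset B$. By Sard's theorem, $B'$ contains a regular value of $\pi\circ\iota$. Over a small ball about this value, $\iota(\mathbb D)$ is contained in the graphs of finitely many $C^k$ sections $p_1,\dots,p_l$ of $T^*M$.

The relatively closed sets $\{x:(x,p_i(x))\in\mathcal P\}$ cover this ball, so one of them has nonempty interior. On that interior, $\nabla V=-p_i$ almost everywhere. Since $V$ is Lipschitz, it is $C^{k+1}$ there. □

**Corollary 6.2.** *The conclusion of Theorem 6.1 holds with $\Omega=M$ in each of the following cases:*

*i) $n=1$;*

*ii) $L(x,v)\ge L(x,0)$ for all $(x,v)$, and $L(\cdot,0)$ has finitely many critical points.*

*Proof.* By Proposition 3.1 iii), the optimal velocity on $M_1$ extends to a Lipschitz vector field on $M$. For $t\ge1$, optimal trajectories are integral curves of this field, and the costate is a continuous function of the state. On the circle, this proves that all of them are convergent.

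In case ii), comparison with constant curves gives $\lambda V\le L(\cdot,0)$. Along an optimal trajectory,

$$\frac d{dt}V(\gamma)=\lambda V(\gamma)-L(\gamma,\gamma')\le L(\gamma,0)-L(\gamma,\gamma'),$$

and the last expression is negative unless $\gamma'=0$. So the $\omega$-limit set consists of equilibria. Since $L_v(x,0)=0$, these lie over critical points of $L(\cdot,0)$. Being connected and finite, the $\omega$-limit set is a point. □

We turn to the two-dimensional sphere. Smooth Tonelli Hamiltonians form an open subset of $C^\infty(T^*M)$ in the Whitney topology, and hence a Baire space.

**Theorem 6.3.** *Let $M=S^2$ and $\lambda>0$. For a residual set of smooth Tonelli Hamiltonians, all optimal trajectories are convergent. For these Hamiltonians and every finite $k\ge2$, $V$ is $C^k$ on an open dense set.*

*Proof.* Call the dimension of the stable manifold of a hyperbolic equilibrium of (3.1) its *index*. We show that the following properties are generic:

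(G1) all equilibria of (3.1) are hyperbolic;

(G2) no nonconstant orbit contained in $\mathcal P$ tends to an equilibrium of index $2$ as $t\to-\infty$;

(G3) no nonconstant orbit tends to equilibria of index $1$ in both time directions.

The arguments for (G1) and (G3) adapt those of the Kupka–Smale theorem [20]. Property (G2) uses optimality.

*Property (G1).* In canonical coordinates, the linearization at an equilibrium is $\frac\lambda2I$ plus a Hamiltonian matrix. The latter matrix can be prescribed freely through the second derivatives of $H$. A nonhyperbolic matrix has two eigenvalues, possibly equal, with sum zero. This is an algebraic condition, and $\frac\lambda2I$ does not satisfy it. Nonhyperbolic equilibria thus correspond to a set of $2$-jets of codimension at least $5$, which is generically avoided by the jet transversality theorem.

All equilibria lie in the compact set $\{H_p=0\}$. So (G1) is open and dense, and it implies that there are finitely many equilibria. The spectrum at each of them is invariant under $\zeta\mapsto\lambda-\zeta$. Hence the index is at most $2$, and for index $2$ the unstable eigenvalues have real parts greater than $\lambda$.

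It now suffices to work near a Hamiltonian satisfying (G1), where the equilibria and their local invariant manifolds vary continuously.

*Property (G2).* Fix an equilibrium $(x_*,p_*)$ of index $2$. An orbit violating (G2) at this equilibrium passes through the boundary of its local unstable manifold. By Proposition 3.1 iv), the existence of such an orbit is a closed condition on $H$.

To prove density of its absence, we may assume that $(x_*,p_*)\in\mathcal P$. Let $\psi\ge0$ be smooth on $M$ and vanish only at $x_*$. Replace $L$ by $\tilde L=L+\varepsilon\psi(x)\nu(x,v)$. Here $\nu\ge0$ is smooth, has compact support, and equals $1$ on a set $\{|v|\le C\}$ containing all optimal velocities of nearby Lagrangians. For small $\varepsilon>0$, the equilibrium and its index are unchanged. The constant trajectory remains optimal, so $\tilde V(x_*)=V(x_*)$.

Suppose that an orbit for $\tilde L$ violates (G2) at this equilibrium, and let $\gamma:\mathbb R\to M$ be its projection. Then $\gamma$ is nonconstant, and $|\gamma(-t)-x_*|=o(e^{-\lambda t})$ as $t\to+\infty$. Using $\gamma$ as a competitor for $L$, we obtain for $t\ge0$

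$$\tilde V(\gamma(-t))-V(\gamma(-t))\ge\varepsilon e^{-\lambda t}\int_0^\infty e^{-\lambda s}\psi(\gamma(s))\,ds .$$

The integral is positive. On the other hand, $\tilde V-V$ is Lipschitz and vanishes at $x_*$, so the left-hand side is $o(e^{-\lambda t})$. This is a contradiction. Treating the equilibria one at a time, we see that (G2) is open and dense.

*Property (G3).* Fix equilibria $z_-,z_+$ of index $1$, possibly equal. The local unstable manifold of $z_-$ is a closed three-dimensional disc, and the local stable manifold of $z_+$ is a closed arc. Fix an endpoint of this arc and a positive integer $j$. Consider the condition that no orbit segment of duration $j$, contained in $\{|p|\le j\}$, joins the disc to this endpoint. This condition is open, and all these conditions together imply (G3). It remains to prove that each is dense.

Let $z(t)$ be a connection violating the condition. Perturb $H$ by $\varepsilon h$, where $h$ is supported in a small ball that meets the connection in one arc and misses both local manifolds. The conormal to the unstable manifold along $z(t)$, transported by the adjoint equation, is symplectically dual to $e^{-\lambda t}\xi(t)$ for a nonzero solution $\xi$ of the variational equation. Thus, up to a nonzero factor, the derivative at $\varepsilon=0$ of the separation between the two manifolds is

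$$\int e^{-\lambda t}\,dh(z(t))\,\xi(t)\,dt. \tag{6.1}$$

If $\xi$ is not a multiple of $z'$, the two are nowhere parallel. We then choose $h$ vanishing on the connection, with $dh\,\xi\ge0$ and not identically zero. If $\xi=z'$, integration by parts turns (6.1) into $\lambda\int e^{-\lambda t}h(z(t))\,dt$, and we choose $h\ge0$, positive somewhere on the connection. In both cases (6.1) is nonzero, so the condition holds for all small $\varepsilon\ne0$.

*Conclusion.* Assume (G1)–(G3), and let $\mathcal A\subset\mathcal P$ be the $\omega$-limit set of an optimal solution of (3.1). As in Corollary 6.2, $\mathcal A$ is a graph over the $\omega$-limit set of an integral curve of a Lipschitz vector field on $S^2$. It contains finitely many equilibria.

Suppose that $\mathcal A$ is not a closed orbit. By the Poincaré–Bendixson theorem [14, Chapter VII], [20], it consists of equilibria and of at least one nonconstant orbit, and each such orbit tends to equilibria in both time directions. The solution enters and leaves a small neighborhood of each equilibrium of $\mathcal A$ infinitely often. Taking limits of entry and exit points, we see that $\mathcal A$ contains nonconstant orbits in both the stable and the unstable manifold of this equilibrium. Its index is therefore not $0$, and by (G2) it is not $2$. So all equilibria in $\mathcal A$ have index $1$, contradicting (G3).

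Every optimal trajectory is thus convergent, and Theorem 6.1 applies. □

## 7. Appendix

### 7.1. Proof of Proposition 2.2

Plykin [21] constructed a smooth diffeomorphism of $S^2$ whose chain recurrent set consists of a mixing one-dimensional hyperbolic attractor and finitely many hyperbolic sources. Pass to an iterate that preserves orientation and fixes the sources. Place one source at infinity and deform the map near it. We obtain a diffeomorphism $f$ of $\mathbb R^2$, equal to $\zeta\mapsto e^{-2\pi}\zeta$ outside a compact set, whose chain recurrent set consists of the attractor and the remaining sources.

Compactly supported diffeomorphisms of the plane form a connected group [26]. Hence $f$ is the period map of a smooth $2\pi$-periodic equation $\zeta'=G(\tau,\zeta)$, with $G=-\zeta$ outside a disc. After conjugation by a homothety, this disc is as small as we wish.

Take a Morse function on $M$ with exactly one local minimum, and a descending gradient field equal to $-x$ in a coordinate ball about that minimum. Write $x=(w,z)\in\mathbb C\times\mathbb R^{n-2}$. Inside the ball, change the equation for $w$, keeping $z'=-z$, so that the flow on $\{z=0\}$ has a hyperbolic source at the origin and one cycle $\{|w|=r_0\}$ attracting all other points. We arrange that near the cycle the field is

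$$\tau'=1,\qquad \zeta'=-\zeta,\qquad \hat z'=-\hat z,$$

where $\tau=\arg w$, $\zeta=(|w|-r_0,z_1)$ and $\hat z=(z_2,\dots,z_{n-2})$.

Now replace $-\zeta$ by $\beta(\hat z)G(\tau,\zeta)-(1-\beta(\hat z))\zeta$, where $\beta$ is a cutoff equal to $1$ near $0$. If $n=3$, take $\beta=1$. This change takes place inside a trapping neighborhood of the cycle. In that neighborhood the chain recurrent set lies in $\{\hat z=0\}$, and it is the suspension of the chain recurrent set of $f$.

The suspended attractor satisfies (H1). The other chain recurrent orbits are the suspended sources, the origin, and the critical points of positive index. They are hyperbolic and not attracting, so (H2) holds. □

### 7.2. Proof of Proposition 3.1

Statements i) and ii) are classical. See [8, Chapter 6] for the variational arguments, and [10, 19] for the discounted problem, which is written there in reversed time.

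We have $L(x,v)\ge-H(x,0)$, with equality for $v=H_p(x,0)$. Therefore $|\lambda V|\le\max|H(\cdot,0)|$. The identity $\lambda V+H=0$, together with the convexity and superlinearity of $H$, then bounds optimal costates and velocities, locally uniformly in $L\in\mathcal L$. It follows that $V$ depends continuously on $L$ in the uniform norm. It also follows that a limit of optimal solutions of (3.1), for a convergent sequence of Lagrangians, is optimal for the limit. This proves iv) and the compactness statements in iii).

Finally, vary the endpoint of an optimal arc on $[0,1]$ as in Lemma 3.2. This gives a $C^2$ lower support for $V$ at each point of $M_1$, with uniform bounds. Together with semiconcavity, it yields in local charts

$$|V(x+h)-V(x)-DV(x)h|\le C|h|^2\qquad\text{for } x\in M_1 .$$

For nearby $x,\tilde x\in M_1$ and $|h|=|x-\tilde x|$, expand $V(\tilde x+h)-V(\tilde x)$ about both points. We get $|(DV(x)-DV(\tilde x))h|\le6C|x-\tilde x|^2$. Hence $\nabla V$ is Lipschitz on $M_1$. □
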